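\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\EQ}{\mathbb{E}_Q}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sph}{\mathbb{S}_p}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\event}{\mathcal{E}}
\newcommand{\hPhi}{\widehat{\Phi}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inpr}[1]{\langle #1\rangle}

\title{A short proof of the concentration bound\\ for the empirical angular measure}
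\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The empirical angular measure estimates, from ranks alone, the directions in which a random vector takes its large values. Cl\'emen\c{c}on, Jalalzai, Lhaut, Sabourin and Segers bounded its uniform error in finite samples and in any dimension. We give a short, self-contained proof of their theorem, with its hypotheses and constants unchanged. The effect of the ranks on both norm and angle is read off a single inequality between reciprocal coordinates. The sampling error is controlled by a Vapnik--Chervonenkis inequality for rare events, which we derive directly from Sauer's lemma by tracking one conditional entropy. No covering numbers, packing theorem or concentration inequality for suprema are needed.
\end{abstract}

\section{Estimating extreme directions from ranks}
\label{sec:intro}

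Consider a random vector in $\RR^d$ whose continuous margins have been brought to a common scale. The directions of its very large values are described by a finite measure $\Phi_p$ on the positive part of the $L_p$ unit sphere, called the angular measure. The margins being unknown, the usual estimator $\hPhi_p$ standardizes a sample of size $n$ by its ranks and records the directions of the points with norm at least $n/k$. The ranks tie the observations together, and this makes the estimator hard to analyse.

\smallskip\noindent\textbf{The empirical angular measure.}\quad
Limit theory for $d=2$ was developed in \cite{EHP,ES}. The first finite-sample bound in arbitrary dimension is Theorem~3.1 of Cl\'emen\c{c}on, Jalalzai, Lhaut, Sabourin and Segers \cite{CJLSS}. Up to a bias term, it controls $\sup_{A\in\cA}|\hPhi_p(A)-\Phi_p(A)|$ at the rate $(\log k)/\sqrt{k}$. It yields guarantees for anomaly detection and classification \cite{CJLSS} and has since been applied to statistical depth \cite{CFMS}. The survey \cite{CS} describes the original argument, and we know of no other proof.

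\smallskip\noindent\textbf{Concentration inequalities.}\quad
That argument has a probabilistic half and a geometric half. The first is a Vapnik--Chervonenkis (VC) inequality for rare events in the line of \cite{GSC}. It is assembled from McDiarmid's Bernstein-type inequality \cite{McD}, Dudley's entropy integral \cite{Lug}, Haussler's packing theorem \cite{Hau} and a conditioning lemma from \cite{LSS}. More elementary inequalities exist \cite{LSS,Por}, but they multiply the VC-dimension by a logarithm, which the theorem does not allow. The second half compares each rank-transformed point with its exactly standardized counterpart. It treats the norm and the angle separately, each with its own case distinction, and rests on three auxiliary lemmas.

\smallskip\noindent\textbf{A shorter route.}\quad
We replace both halves.
\begin{enumerate}[label=(\roman*)]
\item For the probabilistic half, we condition on a large deviation and reveal, one observation at a time, how the worst set labels the data. The entropy of the revealed labels bounds both what has been learnt about the symmetrizing signs and what remains unknown about the other labels. Sauer's lemma bounds this entropy. One telescoping sum then gives the complexity term, the tail term and the rare-event scaling together (Theorem~\ref{thm:rare}).
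\item For the geometric half, we use that ranks perturb the \emph{reciprocals} of the coordinates by a uniformly small amount. If $|1/x_j-1/y_j|\le\Delta$ for all $j$, then
\[
\norm{x-y}_p\le\Delta\,\norm{x}_p\,\norm{y}_p .
\]
This controls norm and angle at once, however large the points are (Lemma~\ref{lem:frame}).
\end{enumerate}

\smallskip\noindent\textbf{Origin of the ideas.}\quad
The framing sets, the split of the error into three terms and the integral for the framing gap are taken from \cite{CJLSS}; framing itself goes back to \cite{EHP}. The telescoping sum in (i) is a form of chaining, and its ingredients have precedents. Measuring information about the signs given a doubled sample is due to Steinke and Zakynthinou \cite{SZ}. Chaining with information is due to Asadi, Abbe and Verd\'u \cite{AAV}. Its variants in \cite{HGKS,ZTL} reach the optimal VC rate in expectation, taking a covering-number bound as input. Our substitute for that input, a bound on prediction error by information gain followed by Sauer's lemma, is the idea of Haussler, Kearns and Schapire \cite{HKS}; it parallels Dudley's random selection of coordinates \cite{Dud}. Conditioning on the unlikely event follows Marton \cite{Mar}, and our bound on a barycentre is the level-one inequality, see \cite{IMR}. We have not seen these ingredients combined as they are here.

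\smallskip\noindent\textbf{Outline.}\quad
Section~\ref{sec:setting} fixes the notation, Section~\ref{sec:main} states the theorem and Section~\ref{sec:conclusion} concludes. The complete proof is in the appendices: part (i) in Appendix~\ref{app:rare}, part (ii) in Appendix~\ref{app:frame}, and their combination in Appendix~\ref{app:main}.

\section{Tail dependence and its estimation}
\label{sec:setting}

\subsection{Exponent measure and angular measure}

Fix $p\in[1,\infty]$. Put $\sph=\{x\in[0,\infty)^d:\norm{x}_p=1\}$ and $\theta_p(x)=x/\norm{x}_p$. An exponent measure is a Borel measure $\mu$ on $E=[0,\infty)^d\setminus\{0\}$ with $\mu(tB)=\mu(B)/t$ for $t>0$ and $\mu\{x:x_j\ge1\}=1$ for every $j$. Its angular measure is given on Borel sets $A\subseteq\sph$ by
\[
\Phi_p(A)=\mu(\cone_A),\qquad \cone_A=\{x\in E:\norm{x}_p\ge1,\ \theta_p(x)\in A\}.
\]
By homogeneity,
\begin{equation}\label{eq:polar}
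\text{the image of $\mu$ under } x\mapsto\bigl(1/\norm{x}_p,\ \theta_p(x)\bigr)\text{ is } \mathrm{d}u\otimes\Phi_p \text{ on }(0,\infty)\times\sph .
\end{equation}
In particular $\int\theta_j\,\mathrm{d}\Phi_p(\theta)=1$ for every $j$. As $\sum_j\theta_j\ge1$ on $\sph$, we get $\Phi_p(\sph)\le d$.

\subsection{Ranks and the empirical angular measure}

Let $X_1,\dots,X_n$ be independent and identically distributed in $\RR^d$, with continuous marginal distribution functions $F_j$ and empirical versions $\widehat F_j$. The exact and the rank-based standardizations of $X_i$ are the vectors $V_i$ and $\hV_i$ with coordinates
\[
V_{ij}=\frac{1}{1-F_j(X_{ij})},\qquad \hV_{ij}=\frac{1}{1-\frac{n}{n+1}\widehat F_j(X_{ij})}.
\]
Write $P_V$ for the law of $V_1$. For $k\in\{1,\dots,n\}$, the empirical angular measure is
\[
\hPhi_p(A)=\frac1k\sum_{i=1}^n\un\bigl\{\tfrac kn\hV_i\in\cone_A\bigr\}.
\]

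\section{The concentration inequality}
\label{sec:main}

\subsection{Framing sets}

The two assumptions below are those of \cite{CJLSS}. Let $\mathbb{B}=[-1,1]^d$.

\begin{assumption}[Angular sets]\label{ass:A}
The members of $\cA$ are non-empty Borel subsets of $\sph$, and:
\begin{enumerate}[label=(\roman*)]
\item each indicator $\un_A$, $A\in\cA$, is the pointwise limit of a sequence of indicators of sets from one countable subclass $\cA_0$;
\item for some $\tau\in(0,1)$, all coordinates of all points of all $A\in\cA$ exceed $\tau$;
\item for some $c>0$, each $A\in\cA$ and $\eps>0$ come with Borel sets $A_\pm(\eps)\subseteq\sph$ such that
\[
(A_-(\eps)+\eps\mathbb{B})\cap\sph\subseteq A,\qquad (A+\eps\mathbb{B})\cap\sph\subseteq A_+(\eps),\qquad \Phi_p\bigl(A_+(\eps)\setminus A_-(\eps)\bigr)\le c\eps .
\]
\end{enumerate}
\end{assumption}

Note that $A_-(\eps)\subseteq A\subseteq A_+(\eps)$. For $r,h>0$ and $\sigma\in\{-,+\}$, the framing sets are
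\[
\Gamma_A^\sigma(r,h)=\bigl\{x\in E:\ 1/\norm{x}_p\le r,\ \ \theta_p(x)\in A_\sigma(h\norm{x}_p)\bigr\}.
\]
As in \cite{CJLSS}, they are understood to be Borel sets, since their measures appear in the statement.

\begin{assumption}[Complexity]\label{ass:VC}
For all $r,h>0$ and both signs $\sigma$, the class $\{\Gamma_A^\sigma(r,h):A\in\cA\}$ has finite VC-dimension.
\end{assumption}

\subsection{Uniform bound for the empirical angular measure}

\begin{theorem}[{\cite[Theorem~3.1]{CJLSS}}]\label{thm:main}
Let the sample be as in Section~\ref{sec:setting}, let $\mu$ be any exponent measure, with angular measure $\Phi_p$, and let $\cA$ satisfy Assumptions~\ref{ass:A} and~\ref{ass:VC}. Take $\delta\in(0,1)$, $\tau n>k>3\vee6c$ and $k/n<\rho<\tau$, and set
\[
L=\log\frac{d+1}{\delta},\qquad \Delta_1=\frac{60+2\sqrt L}{\sqrt{k\rho}}+\frac{2L}{3k},\qquad \Delta_2=4\Bigl(\Delta_1+\frac1k\Bigr),\qquad r_\pm=1\pm\Delta_2 .
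\]
Suppose that $2/k\le\Delta_1<(1/4-1/k)\wedge 1/(3c)$ and $\rho/(1-\Delta_1\rho)\le\tau$. Write $\Gamma_A^\sigma=\Gamma_A^\sigma(r_\sigma,3\Delta_1)$ and let $V_\cF$ be the VC-dimension of $\{\Gamma_A^\sigma:A\in\cA,\ \sigma\in\{-,+\}\}$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\begin{aligned}
\sup_{A\in\cA}\bigl|\hPhi_p(A)-\Phi_p(A)\bigr|
&\le \sup_{A\in\cA,\ \sigma\in\{-,+\}}\bigl|\tfrac nkP_V(\tfrac nk\Gamma_A^\sigma)-\mu(\Gamma_A^\sigma)\bigr|\\
&\quad+\sqrt{\frac{d^{1+1/p}(1+\Delta_2)}{k}}\,\bigl(60\sqrt{V_\cF}+2\sqrt L\bigr)+\frac{2L}{3k}\\
&\quad+2d\Delta_2+3c\Delta_1\Bigl(1+\log\frac{d}{3c\Delta_1}\Bigr).
\end{aligned}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{remark}[Constants and side conditions]
The proof goes through unchanged if $60$ is replaced by $10$, both in $\Delta_1$ and in \eqref{eq:main}. Of the side conditions it uses only $0<\rho\le\tau$, $\Delta_2<1$ and $3c\Delta_1\le d$.
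\end{remark}

\begin{remark}[The rare-event inequality]
Theorem~\ref{thm:rare} has a smaller complexity constant than Theorem~A.1 in \cite{CJLSS}, namely $9$ against $60$, but a slightly worse dependence on the confidence level. This costs nothing in \eqref{eq:main}, because two other estimates are sharper than in \cite{CJLSS}. Lemma~\ref{lem:frame} tolerates a marginal error of $\frac32\Delta_1$ rather than $\Delta_1$, and the framing gap uses only half of the term $2d\Delta_2$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The bound of \cite{CJLSS} follows from Sauer's lemma, the inequalities of Jensen and Cauchy--Schwarz, and the triangle inequality. Theorem~\ref{thm:rare} does not involve ranks or angles, so it applies to other tail empirical processes too. The factor $\log k$ comes from the framing gap, as it does in \cite{CJLSS}, and we do not settle whether it is necessary.

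\appendix

\section{A VC inequality for rare events}
\label{app:rare}

We use Sauer's lemma \cite{Sau}: \emph{a class of VC-dimension at most $D$ has at most $\sum_{i=0}^D\binom Ki$ traces on a set of $K$ points.} (It follows by induction on $K$, since the traces on $K-1$ points that extend in two ways form a class of dimension at most $D-1$.) For $0<\lambda\le1$,
\begin{equation}\label{eq:sauer}
\sum_{i=0}^D\binom Ki\le\lambda^{-D}(1+\lambda)^K\le\lambda^{-D}e^{\lambda K}.
\end{equation}

\begin{theorem}\label{thm:rare}
Let $\xi_1,\dots,\xi_n$ be independent with law $P$. Let $\cF$ be a countable class of measurable subsets of a measurable set $B$, of VC-dimension at most $D$, where $D\ge1$. If $L>0$ and $m\ge nP(B)+L$, then with probability at least $1-e^{-L}$,
\[
Z:=\sup_{F\in\cF}\Bigl|\sum_{i=1}^n\un_F(\xi_i)-nP(F)\Bigr|\le\sqrt m\,\bigl(9\sqrt D+\tfrac52\sqrt L\bigr).
\]
\end{theorem}

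\begin{proof}
By monotone convergence we may take $\cF$ finite. Call the right-hand side $z$, and suppose that $\event=\{Z>z\}$ has probability greater than $e^{-L}$. Under $Q=\PP(\,\cdot\mid\event)$ we have $\EQ Z>z$. We show that $\EQ Z\le z$, a contradiction.

\smallskip
\emph{Step 1: Random signs.} ---
Let $\zeta=(\zeta_i^+,\zeta_i^-)_{i=1}^n$ consist of $2n$ independent draws from $P$, and let $\eta$ be uniform on $\{-1,+1\}^n$ and independent of $\zeta$. Realize the sample as $\xi_i=\zeta_i^{\eta_i}$. The unused points $\xi_i'=\zeta_i^{-\eta_i}$ form an independent copy of it. List the functions $\pm\un_F$, $F\in\cF$, in a fixed order, and let $f$ be the first one with $\sum_if(\xi_i)-n\int f\,\mathrm{d}P=Z$. Define
\[
w_i=f(\zeta_i^+)-f(\zeta_i^-)\in\{-1,0,1\},\qquad\text{so that}\quad \eta_iw_i=f(\xi_i)-f(\xi_i').
\]
Both $f$ and $\event$ depend only on $(\xi_1,\dots,\xi_n)$, and they do so symmetrically. Hence
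\[
\EQ Z=\EQ\inpr{\eta,w},
\]
and the quadruples $(\zeta_i^+,\zeta_i^-,\eta_i,w_i)$ are exchangeable under $Q$.

Let $K_s$ count how many of the $2s$ points $\zeta_i^\pm$, $i\le s$, lie in $B$, and put $M=\EQ K_n$. Then $\EQ K_s=sM/n$ and $\EQ\norm{w}_2^2\le M\le2n$. Also $M>0$, since $\EQ Z>0$. By Jensen's inequality,
\[
(3/2)^M\le\EQ(3/2)^{K_n}\le e^L\,\EE(3/2)^{K_n}=e^L\bigl(1+P(B)/2\bigr)^{2n}\le e^m .
\]
As $\log(3/2)>2/5$, we get $2M\le5m$.

\smallskip
\emph{Step 2: One entropy, three estimates.} ---
For $0\le s\le n$, let $\cG_s$ be the $\sigma$-field generated by $\zeta,w_1,\dots,w_s$. Let $T_s$ be the set of sign vectors which, together with $\zeta$, produce the event $\event$ and the observed values of $w_1,\dots,w_s$. Under $Q$ and given $\cG_s$, the vector $\eta$ is uniform on $T_s$. Put
\[
a_s=\EQ[\eta\mid\cG_s],\qquad b_s=\EQ[w\mid\cG_s],\qquad H_s=\EQ\log\bigl(|T_0|/|T_s|\bigr).
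\]
Thus $H_s$ is the Shannon entropy of $(w_1,\dots,w_s)$ given $\zeta$. For $1\le s\le n$ and $0<\lambda\le1$, we claim that
\begin{align}
H_s&\le\log2+D\log(1/\lambda)+\lambda sM/n,\label{eq:H}\\
\EQ\norm{a_s}_2^2&\le2(H_s+L),\label{eq:a}\\
\EQ\norm{w-b_s}_2^2&\le2nH_s/s.\label{eq:b}
\end{align}

Given $\zeta$, the vector $(w_1,\dots,w_s)$ is determined by the sign of $f$ and a trace of $\cF$ on at most $K_s$ points. By \eqref{eq:sauer} it takes at most $2\lambda^{-D}e^{\lambda K_s}$ values. Entropy is at most the logarithm of the number of values, which gives \eqref{eq:H}.

The point $a_s$ is the barycentre of $T_s$. By Jensen's inequality, then by extending the sum to the whole cube and using $\cosh u\le e^{u^2/2}$,
\[
e^{\norm{a_s}_2^2}\le\frac1{|T_s|}\sum_{t\in T_s}e^{\inpr{a_s,t}}\le\frac{2^n}{|T_s|}\,e^{\norm{a_s}_2^2/2}.
\]
So $\EQ\norm{a_s}_2^2\le2H_s+2\EQ\log(2^n/|T_0|)$. Since $|T_0|/2^n=\PP(\event\mid\zeta)$, we have $\EQ[2^n/|T_0|]\le1/\PP(\event)\le e^L$. Jensen's inequality now gives \eqref{eq:a}.

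For $r<n$, let $w'_{r+1}$ be a conditionally independent copy of $w_{r+1}$ given $\cG_r$. The two agree with probability $\EQ[|T_{r+1}|/|T_r|]$, and they differ by at most $2$. Using $1-u\le\log(1/u)$,
\[
\EQ\operatorname{Var}_Q(w_{r+1}\mid\cG_r)=\tfrac12\EQ(w_{r+1}-w'_{r+1})^2\le2\EQ\bigl[1-|T_{r+1}|/|T_r|\bigr]\le2(H_{r+1}-H_r).
\]
Swapping two indices larger than $r$ preserves $Q$ and $\cG_r$. The same bound therefore holds for every $w_i$ with $i>r$, while $w_1,\dots,w_r$ are $\cG_r$-measurable. Hence $\EQ\norm{w-b_r}_2^2\le2n(H_{r+1}-H_r)$. The left-hand side is non-increasing in $r$, so summing over $r=0,\dots,s-1$ gives \eqref{eq:b}.

\smallskip
\emph{Step 3: Telescoping.} ---
For $\ell\ge1$, let $s_\ell=n\wedge\lceil e^{8\ell}Dn/M\rceil$, so that $s_\ell M/n\le e^{8\ell}D+2$. With $\lambda=e^{-8\ell}$, inequality \eqref{eq:H} gives
\[
H_{s_\ell}\le\log 2+8\ell D+D+2e^{-8\ell}\le10\ell D .
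\]
Put $g_0=0$ and $g_\ell=b_{s_\ell}$. Then
\[
\EQ\norm{w-g_\ell}_2^2\le100^{-\ell}M,\qquad\ell\ge0 .
\]
For $\ell=0$ this was noted in Step~1. If $s_\ell=n$, which is the case for all large $\ell$, then $g_\ell=w$. Otherwise \eqref{eq:b} gives the bound $20\ell e^{-8\ell}M$, which suffices because $20\ell\le20^\ell$ and $e^8>2000$.

Conditioning on $\cG_{s_\ell}$ shows that $\EQ\inpr{\eta,g_\ell-g_{\ell-1}}=\EQ\inpr{a_{s_\ell},w-g_{\ell-1}}$. Summing over $\ell$ and applying the Cauchy--Schwarz inequality with \eqref{eq:a},
\begin{align*}
\EQ Z=\sum_{\ell\ge1}\EQ\inpr{a_{s_\ell},w-g_{\ell-1}}
&\le\sqrt{2M}\sum_{\ell\ge1}10^{1-\ell}\sqrt{10\ell D+L}\\
&\le\sqrt{5m}\,\Bigl(\tfrac{100}{81}\sqrt{10D}+\tfrac{10}{9}\sqrt L\Bigr)\le z .
\end{align*}
Here we used $\sqrt{10\ell D+L}\le\ell\sqrt{10D}+\sqrt L$, then $\frac{100}{81}\sqrt{50}<9$ and $\frac{10}{9}\sqrt5<\frac52$.
\end{proof}

\section{A deterministic framing lemma}
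\label{app:frame}

\begin{lemma}\label{lem:frame}
Let $\cA$ satisfy Assumption~\ref{ass:A} and let $0<\Delta\le\Delta_2<1$. Suppose that $x,y\in(0,\infty)^d$ satisfy, for every $j$,
\begin{equation}\label{eq:close}
|1/x_j-1/y_j|\le\Delta\qquad\text{or}\qquad x_j\vee y_j\le\tau .
\end{equation}
Then, for every $A\in\cA$,
\[
x\in\Gamma_A^-(1-\Delta_2,2\Delta)\ \Longrightarrow\ y\in\cone_A\ \Longrightarrow\ x\in\Gamma_A^+(1+\Delta_2,2\Delta).
\]
\end{lemma}

\begin{proof}
Under either premise, one of $x$ and $y$ lies in $\cone_A$ and so has all its coordinates above $\tau$. The first alternative in \eqref{eq:close} then holds for every $j$, whence $|x_j-y_j|\le\Delta x_jy_j\le\Delta\norm{x}_p\,y_j$. Taking norms,
\[
\norm{x-y}_p\le\Delta\norm{x}_p\norm{y}_p,\qquad\text{and so}\qquad\bigl|1/\norm{x}_p-1/\norm{y}_p\bigr|\le\Delta\le\Delta_2 .
\]
In the identity
\[
\theta_p(x)-\theta_p(y)=\Bigl(\frac1{\norm{x}_p}-\frac1{\norm{y}_p}\Bigr)x+\frac{x-y}{\norm{y}_p},
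\]
each term on the right thus has $L_p$-norm at most $\Delta\norm{x}_p$. Hence $\theta_p(x)-\theta_p(y)\in\eps\mathbb{B}$ with $\eps=2\Delta\norm{x}_p$. The bound on the reciprocal norms gives the radial part of both implications. The inclusions in Assumption~\ref{ass:A}(iii), at this $\eps$, give the angular part.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
By Assumption~\ref{ass:A}(i) and dominated convergence, it suffices to bound the supremum over $\cA_0$. Put
\[
x_i=\tfrac knV_i,\qquad y_i=\tfrac kn\hV_i,\qquad\nu_n=\frac1k\sum_{i=1}^n\delta_{x_i},\qquad\nu=\EE\nu_n=\tfrac nkP_V(\tfrac nk\,\cdot\,).
\]
For each $j$, the variables $1/x_{1j},\dots,1/x_{nj}$ are independent and uniform on $(0,n/k)$, so almost surely distinct. From $2\sqrt{L/k}\le\Delta_1<1/4$ we get $L\le k/64$. We apply Theorem~\ref{thm:rare} once to each margin and once to the framing sets. All $d+1$ conclusions hold together with probability at least $1-(d+1)e^{-L}=1-\delta$, and we work on that event.

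\smallskip\noindent\textbf{Margins.}\quad
Let $\Delta=\frac32\Delta_1$, $u_0=\frac nk\wedge\frac7{5\rho}$ and $G_j(u)=\frac1k\#\{i:1/x_{ij}\le u\}$. Apply Theorem~\ref{thm:rare} to the variables $1/x_{ij}$ and the intervals $(0,u]\subseteq B=(0,u_0]$, with $u$ rational or equal to $u_0$. We may take $D=1$ and $m=36k/(25\rho)$, since the latter exceeds $ku_0+k/64$. By right-continuity, and because $1/k\le1/\sqrt{k\rho}$,
\[
\sup_{0\le u\le u_0}|G_j(u)-u|\le\frac{11+3\sqrt L}{\sqrt{k\rho}}\le\Delta-\frac1k .
\]
The number $kG_j(1/x_{ij})$ is the rank of $X_{ij}$ counted from the top, that is, $n+1-n\widehat F_j(X_{ij})$. Therefore $1/y_{ij}=\frac n{n+1}G_j(1/x_{ij})$, which lies within $1/k$ of $G_j(1/x_{ij})$.

If $1/x_{ij}\le u_0$, it follows that $|1/x_{ij}-1/y_{ij}|\le\Delta$. Otherwise $u_0=7/(5\rho)$, and $1/y_{ij}\ge G_j(u_0)-1/k\ge u_0-\Delta$. As $\Delta<3/8<2/(5\rho)$, both $1/x_{ij}$ and $1/y_{ij}$ then exceed $1/\rho\ge1/\tau$. So every pair $(x_i,y_i)$ satisfies \eqref{eq:close}. Since $2\Delta=3\Delta_1$ and $\Delta\le\Delta_2<1$, Lemma~\ref{lem:frame} gives $\nu_n(\Gamma_A^-)\le\hPhi_p(A)\le\nu_n(\Gamma_A^+)$. Consequently
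\begin{equation}\label{eq:three}
\bigl|\hPhi_p(A)-\Phi_p(A)\bigr|\le\max_{\sigma}\Bigl\{\bigl|(\nu-\mu)(\Gamma_A^\sigma)\bigr|+\bigl|(\nu_n-\nu)(\Gamma_A^\sigma)\bigr|+\bigl|\mu(\Gamma_A^\sigma)-\mu(\cone_A)\bigr|\Bigr\}.
\end{equation}
The first term is the bias, and it is bounded by the first line of \eqref{eq:main}.

\smallskip\noindent\textbf{Stochastic error.}\quad
Let $\kappa=d^{1+1/p}r_+$, so that $1\le\kappa\le2d^2$. All framing sets lie in $B=\{x:1/\norm{x}_p\le r_+\}$. A point of $B$ has a coordinate with $1/x_j\le d^{1/p}r_+$, so $n\,\PP(x_1\in B)\le k\kappa$. Moreover $V_\cF\ge1$, because any point of $A$ belongs to $\Gamma_A^+$ but not to $\Gamma_A^-$. Apply Theorem~\ref{thm:rare} to $x_1,\dots,x_n$ and the sets $\Gamma_A^\sigma$ with $A\in\cA_0$, taking $D=V_\cF$ and $m=(10/9)^2k\kappa$. For all these sets,
\[
\bigl|(\nu_n-\nu)(\Gamma_A^\sigma)\bigr|\le\sqrt{\kappa/k}\,\bigl(10\sqrt{V_\cF}+3\sqrt L\bigr)\le\sqrt{\kappa/k}\,\bigl(10\sqrt{V_\cF}+2\sqrt L\bigr)+d\Delta_2,
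\]
where we used $\sqrt{\kappa L/k}\le d\sqrt{2L/k}\le d\Delta_1\le d\Delta_2$.

\smallskip\noindent\textbf{Framing gap.}\quad
Put $\gamma=3c\Delta_1\le d$. Following \eqref{eq:polar}, compare the sections of $\Gamma_A^\sigma$ and $\cone_A$ at $1/\norm{x}_p=u$. For $u\le1\wedge r_\sigma$ they are $A_\sigma(3\Delta_1/u)$ and $A$, whose $\Phi_p$-measures differ by at most $d\wedge(\gamma/u)$. For $u$ between $1$ and $r_\sigma$ the difference is at most $d$. For larger $u$ both sections are empty. Hence
\[
\bigl|\mu(\Gamma_A^\sigma)-\mu(\cone_A)\bigr|\le d\Delta_2+\int_0^1\Bigl(d\wedge\frac\gamma u\Bigr)\mathrm{d}u=d\Delta_2+\gamma\Bigl(1+\log\frac d\gamma\Bigr).
\]
Inserting the last two displays into \eqref{eq:three} proves \eqref{eq:main}.
\end{proof}

\end{document}
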